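# SYMMETRY IS NOT SECRECY: LEARNING DEEP RELU NETWORKS WITH NONVANISHING GRADIENTS FROM EXACT TANGENT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The response of a network to fine-tuning depends on its weights only up to the symmetries of the optimizer. One might therefore expect a sufficiently symmetric optimizer to reveal no more than ordinary predictions do. We show that this fails even when the parameter gradient is known only up to an arbitrary invertible linear map. What survives that quotient is the *tangent space*, the linear span of the partial derivatives. We prove that the exact tangent space on a random sample suffices to learn a fully connected ReLU or leaky ReLU network in time polynomial in its size and bit length. The depth, the rational weights and the input distribution are arbitrary, provided that on every input in the support no preactivation is zero and backpropagation reaches the first layer. The learner returns a program that equals the network on all but a prescribed fraction of inputs; it does not return the weights. The tangent space can in turn be computed from single steps of any descent method on all parameters, including gradient descent, Adam and natural gradient, if the steps can be made exponentially small and predictions are read to polynomially many bits. If one-way functions exist, the same class cannot be learned from predictions alone, and the condition on backpropagation cannot be dropped.

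## 1 INTRODUCTION

A weight-space learner can study a network by reading its parameters or by probing its behavior (Kahana et al., 2024; Han et al., 2026; Sarangi et al., 2026). Anonymous (2027) organizes the targets between these extremes by their symmetries. In LoRA, properties of the function are invariant under a general linear group, the outcome of a gradient step under an orthogonal group, and the outcome of a sign or Adam step under signed permutations. This ladder says which transformations each observation ignores. It leaves open how much an efficient observer can recover from what remains.

The question has two uses. A designer of meta-models wants to quotient by as large a group as possible without losing access to the network. A provider of black-box fine-tuning wants the opposite: an optimizer so symmetric that its responses add nothing to ordinary predictions.

Both are asking about the Jacobian $J$, whose rows are the gradients $\nabla_{\mathbf w}f(x_s;\mathbf w)\in\mathbb R^d$ on a batch. To first order, a step against the residual vector $c$ moves the predictions along

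$$J\,\mathrm{sign}(J^\top c),\qquad JJ^\top c,\qquad JJ^{+}c \tag{1}$$

for sign descent, gradient descent and natural gradient, respectively. These responses are unchanged when $J$ is multiplied on the right by a signed permutation, an orthogonal matrix, and any invertible matrix, respectively. The last quotient mixes all neurons and layers and discards all lengths and angles. Only the column space of $J$ is left. We show that this is enough.

**Approach.** We evaluate the hidden neurons without finding them. A ReLU activation is the larger root of a quadratic equation. Linear algebra finds a space of equations containing the true ones, in any coordinate system. The rule "take the larger root" can be expressed as a symmetric zero-sum game, and an adequate payoff for this game can be learned by convex programming. The hypothesis solves one such game per layer.

Our contributions are the following.

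- **Learning from the tangent space (Section 3).** Fully connected ReLU and leaky ReLU networks of any depth, with any rational weights, are learnable in polynomial time from their exact tangent space on a random sample. The distribution is arbitrary on inputs of bounded bit length that are *live*: no preactivation vanishes and the first layer receives a nonzero gradient. The hypothesis predicts both the function and its linearized fine-tunes.
- **Every descent method reveals the tangent space (Section 4).** Single steps on all parameters suffice, given exponentially small steps and polynomially many bits of output. The update rule may be unknown, and no synthetic inputs are needed.
- **Two lower bounds (Section 5).** If one-way functions exist, exact function values at chosen inputs do not suffice for this class. Without liveness, the tangent space on a random sample does not suffice either.

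To our knowledge, this is the first polynomial-time guarantee for learning from gradient-descent responses that allows arbitrary depth, worst-case weights and an arbitrary live distribution together.

## 2 TANGENT SPACES AND OPTIMIZER SYMMETRY

Fix a slope $\lambda\in[0,1)$ and let $\sigma(z)=\max(z,\lambda z)$, so that $\lambda=0$ is the ReLU. Write $\bar h=(1,h)$, with the constant in coordinate $0$. A network with weights $\mathbf w=(W_1,\dots,W_L)\in\mathbb R^d$ computes

$$h_0=x,\qquad z_l=W_l\bar h_{l-1},\qquad h_l=\sigma(z_l)\ \ (l<L),\qquad f(x;\mathbf w)=z_L\in\mathbb R .$$

Column $0$ of $W_l$ holds the biases. All entries count as parameters, including those equal to zero. We call the network or an input *$B$-bit* if each of its entries, and the slope, is a rational number of at most $B$ bits.

Let $\delta_l=\partial f/\partial z_l$. Away from the kinks of $\sigma$, backpropagation and the identity $z\sigma'(z)=\sigma(z)$ give

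$$\frac{\partial f}{\partial (W_l)_{ij}}=\delta_{l,i}\,\bar h_{l-1,j},\qquad \delta_L=1,\qquad z_{l,j}\,\delta_{l,j}=h_{l,j}\sum_i (W_{l+1})_{ij}\,\delta_{l+1,i}. \tag{2}$$

**Definition 2.1** (Live inputs). An input is *regular* if no hidden preactivation vanishes at it. It is *live* if it is regular and $\delta_1\ne0$.

At a live input, $\delta_l\neq0$ for every $l$. Individual neurons may still be inactive, duplicated, or without gradient on every input. A regular input with $\nabla_xf\ne0$ is live. For almost every $\mathbf w$, a given input is live as soon as each hidden layer has one active neuron, and for $\lambda>0$ even this is unnecessary.

**Definition 2.2** (Tangent space). A *tangent function* is a function $x\mapsto\langle u,\nabla_{\mathbf w}f(x;\mathbf w)\rangle$ with $u\in\mathbb R^d$. For a regular sample $S=(x_1,\dots,x_m)$ with Jacobian $J\in\mathbb R^{m\times d}$, the *tangent space* $\mathcal T_S\subseteq\mathbb R^m$ is the column space of $J$.

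The network $f$ is itself a tangent function, because it is linear in $W_L$. Its linearized fine-tunes $f+\langle u,\nabla_{\mathbf w}f\rangle$ are therefore tangent functions too.

A model symmetry or a smooth invertible reparameterization multiplies $J$ on the right by an invertible matrix, which preserves $\mathcal T_S$. In the terminology of Anonymous (2027), the task-symmetry group of $\mathcal T_S$ is the whole model-symmetry group. The tangent space thus sits on the same level of the ladder as the function.

## 3 THE TANGENT SPACE IS ENOUGH

### 3.1 An Interpolation Formula for Gradients

**Theorem 3.1** (Learning from the tangent space). *There are a deterministic algorithm and a sample size $m=\mathrm{poly}(d,B,1/\alpha,\log(1/\beta))$ with the following property. Let $f$ be any $B$-bit network as in Section 2, let $\mathcal D$ be any distribution on live $B$-bit inputs, and let $S\sim\mathcal D^m$. The algorithm receives $d$, $L$, $B$, the sample $S$ and any rational basis of $\mathcal T_S$. In time polynomial in $m$ and the length of its input, it returns points $p_1,\dots,p_r$ of $S$, with $r\le d$, and a polynomial-time program $\hat\psi$. With probability at least $1-\beta$ over $S$,*

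$$\Pr_{x\sim\mathcal D}\Big[\nabla_{\mathbf w}f(x)=\sum_{k=1}^r\hat\psi_k(x)\,\nabla_{\mathbf w}f(p_k)\Big]\ \ge\ 1-\alpha. \tag{3}$$

*Evaluating $\hat\psi$ requires no access to the network.*

The learner never sees the gradients in Equation (3). It can use the formula anyway, because the formula applies to every linear functional of the gradient.

**Corollary 3.2** (What the learner can predict). *Whenever the identity in Equation (3) holds at $x$, every tangent function $F$ satisfies $F(x)=\sum_k\hat\psi_k(x)F(p_k)$. Hence, under the hypotheses of Theorem 3.1:*

1. *The labels $f(p_k)$ yield a hypothesis that equals $f$ with probability at least $1-\alpha$.*
2. *The neural tangent kernel on the points $p_k$ yields its exact value on a fresh pair of inputs with probability at least $1-2\alpha$.*
3. *For an unknown injective rational matrix $M$, the map $x\mapsto M\nabla_{\mathbf w}f(x)$ is learnable from random examples in polynomial time.*

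Item 2 applies the formula in both arguments of the kernel. Item 3 holds because the columns of $JM^\top$ span $\mathcal T_S$.

### 3.2 Evaluating a Layer Without Finding Its Neurons

Let $r=\dim\mathcal T_S$. Choose sample points $p_1,\dots,p_r$ such that restriction to them is injective on $\mathcal T_S$. Every coordinate of a vector in $\mathcal T_S$ is then a fixed linear combination of these $r$ coordinates. Gaussian elimination finds the coefficients $\psi_s\in\mathbb Q^r$, and they satisfy

$$\nabla_{\mathbf w}f(x_s)=\sum_k\psi_{s,k}\nabla_{\mathbf w}f(p_k). \tag{4}$$

By Occam's razor it suffices to find a program that maps each $x_s$ to $\psi_s$ and has length polynomial in

$$n:=d+B+\lceil\log_2m\rceil .$$

The program carries each layer in the following implicit form.

**Definition 3.3** (Encoding). Rational vectors $y_1,\dots,y_m$ *encode layer $l$* if there are a rational linear map $T$ and nonzero scalars $\mu_s$ with $Ty_s=\mu_s\bar h_l(x_s)$ for all $s$.

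The learner need not know $T$ or $\mu_s$. The vectors $(1,x_s)$ encode layer $0$.

**Proposition 3.4** (Forward step). *There is a fixed polynomial $\pi$, which bounds the size of $(1,x_s)$, such that the following holds for every $B$-bit network and live $B$-bit sample. Let $1\le l<L$, and let $y_1,\dots,y_m$ encode layer $l-1$ and have size at most $\pi(n)$ each. From the pairs $(y_s,\psi_s)$ one can compute, in time $\mathrm{poly}(m,n)$, a program $\Phi$ of length and running time $\mathrm{poly}(n)$. Its outputs always have size at most $\pi(n)$, and $\Phi(y_1),\dots,\Phi(y_m)$ encode layer $l$.*

The proof (Appendix C) has three ingredients.

First, each activation is the larger root of $(h-z)(h-\lambda z)=0$. After multiplication by $\|\delta_{l+1}\|^2$, this becomes a linear equation in $X_s=\psi_s\psi_s^\top$ whose coefficients depend on the previous encoding. The learner keeps every equation of this shape that holds on the sample, and relaxes $X_s$ to a positive semidefinite matrix $X$.

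Second, choosing the larger root at every neuron amounts to maximizing a ratio $\langle A,X\rangle/\langle C,X\rangle$, for two unknown matrices $A$ and $C$. Searching for this pair is a nonconvex problem. However, the comparison

$$\langle A,X_s\rangle\langle C,X\rangle-\langle C,X_s\rangle\langle A,X\rangle\ \ge\ 0$$

has the form $\langle\Omega X_s,X\rangle\ge0$ for a skew-symmetric operator $\Omega$, and it is linear in $\Omega$. The learner takes a central point among the skew operators that are certified on the sample. Such a point contains a definite share of every certified operator, including the true one. On sample points, any approximate optimal strategy of the game with payoff $\Omega$ therefore nearly selects the larger roots.

Third, simultaneous Diophantine approximation turns the approximate strategy into an exact encoding. Neither the error nor the bit length accumulates, which is what permits arbitrary depth.

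**Proposition 3.5** (Backward step). *In the same setting, suppose encodings of all layers $0,\dots,L-1$ are given, with vectors of size at most $\pi(n)$. In time $\mathrm{poly}(m,n)$ one can compute a program of length and running time $\mathrm{poly}(n)$ that maps the $L$ encoding vectors of $x_s$ to $\psi_s$, for every $s$.*

## 4 THE OPTIMIZER CANNOT HIDE THE TANGENT SPACE

Fix a sample $S$, and write $f(S;\mathbf w)$ for its vector of predictions. Under the squared loss $\frac12\sum_s(f(x_s)-\text{label}_s)^2$, the labels $f(S;\mathbf w)-tc$ produce the gradient $tg$, where $g=J^\top c$. We ask only that the optimizer respond with a bounded step that makes progress.

**Definition 4.1** (Descent oracle). A *descent oracle of quality $b$* receives rational $c$ with $\|c\|\le1$ and rational $t\in(0,1]$. It returns $f(S;\mathbf w-tu)$ to any requested number of bits, where $u\in\mathbb R^d$ is any vector with

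$$\|u\|\le2^b(1+\|g\|),\qquad\langle g,u\rangle\ge2^{-b}\frac{\|g\|^2}{1+\|g\|}. \tag{5}$$

Each query starts from $\mathbf w$. The vector $u$ is hidden and may depend on $c$, $t$ and all earlier queries.

Table 1 lists examples. Only its last row requires control of the learning rate. In the other rows, small residuals already produce small steps.

*Table 1: First steps of standard optimizers, without weight decay. Each satisfies Equation (5) with $b$ polynomial in $m,d,B$ and in the bit length of the hyperparameters.*

| Optimizer | Direction $u$ | Learning rate |
|---|---|---|
| Gradient descent | $\eta g$ | any fixed $\eta>0$ |
| Preconditioned descent, $M\succ0$ | $\eta Mg$ | any fixed $\eta>0$ |
| Natural gradient | $\eta(J^\top J)^+g$ | any fixed $\eta>0$ |
| Adam, $\epsilon_0>0$ | $\eta g/(t\lvert g\rvert+\epsilon_0)$, coordinatewise | any fixed $\eta>0$ |
| Sign descent | $\mathrm{sign}(g)$ | $t$ |

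**Theorem 4.2** (Recovering the tangent space). *Let the network be $B$-bit, let $S$ consist of $m$ regular $B$-bit inputs, and let $f(S;\mathbf w)$ be given. An exact basis of $\mathcal T_S$ can be computed from either of the following.*

1. *Any descent oracle of quality $b$, with time, queries and precision $\mathrm{poly}(m,d,B,b)$.*
2. *The predictions on $S$ of $d$ models $\mathbf w-tu_1,\dots,\mathbf w-tu_d$. Here the unknown matrix $U=(u_1,\dots,u_d)$ satisfies $\|U\|,\|U^{-1}\|\le2^b$, and $t>0$ is a given rational below a threshold $2^{-\mathrm{poly}(m,d,B,b)}$. Time and precision are polynomial in $m,d,B,b$ and the size of $t$.*

Combining this with Corollary 3.2 gives the following.

**Corollary 4.3** (Learning from fine-tuning). *Under the hypotheses of Theorem 3.1, the network is learnable in time $\mathrm{poly}(d,B,b,1/\alpha,\log(1/\beta))$ from a labeled random sample and any descent oracle of quality $b$ on that sample.*

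**LoRA.** Low rank alone does not help. Give every weight matrix an adapter $U^\top V$ of any positive rank, with $V=0$ and a fresh standard Gaussian $U$ in each job, and train the biases as well. If $\Gamma$ is the corresponding block of $g$, the first gradient step has direction $\eta U^\top U\Gamma$. Its progress satisfies $\eta\|U\Gamma\|_F^2\ge\eta\,\xi^2\|\Gamma\|_F^2/d$, where the standard Gaussian $\xi$ is the inner product of one row of $U$ with a top left singular vector of $\Gamma$. For fixed $\eta$ and $d$, Equation (5) therefore fails with probability exponentially small in $b$. A union bound over the queries lets Corollary 4.3 apply.

> **Consequence.** For live networks observed at high precision, the gradient may be quotiented by all of $\mathrm{GL}_d$ without losing efficient access to the function. Making a descent method more symmetric does not prevent this access.

## 5 FUNCTION VALUES ARE NOT ENOUGH

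Liveness does not by itself make a network easy to learn, and it cannot be removed from Theorem 3.1. Here *learning* a family means that, for each network in it, the algorithm outputs with probability at least $0.9$ an efficient hypothesis that is correct on a $0.9$ fraction of the Boolean cube.

**Proposition 5.1** (Both ingredients are needed). *Assume that one-way functions exist. There are two families of polynomial-size ReLU networks with the following properties.*

1. *In the first, every Boolean input is live. No polynomial-time algorithm learns it from exact values of $f$ at rational inputs of its choice.*
2. *In the second, every Boolean input is regular. No polynomial-time algorithm learns it from a labeled uniform sample $S$ together with $\mathcal T_S$.*

The proof adapts the classical argument from pseudorandom functions. Its role is to locate the boundary. The function and the tangent space are both invariant under every model symmetry, yet on live inputs only the tangent space makes the class learnable. Task-symmetry groups therefore do not determine what an observation reveals to an efficient learner.

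## 6 RELATED WORK

**Optimizer symmetry and probing.** Our starting point is the ladder of Anonymous (2027), in particular its identification of optimizers with symmetry groups. Singh (2026) studies how dependence on the basis affects the solutions that optimizers select. The reparameterization invariance of natural gradient is classical (Amari, 1998). Sarangi et al. (2026) study identifiability and universality from finitely many probes. Proposition C.5.1 of arXiv:2612.21363 identifies shallow ReLU networks in general position from their function and neural tangent kernel (Jacot et al., 2018). Theorem 3.1 concerns efficient prediction at any depth, and uses only the range of that kernel on a sample.

**Learning and extracting networks.** Chen et al. (2021) learn one hidden layer from queries under Gaussian inputs. Milli et al. (2019) use input gradients and linearly independent weights. Daniely & Granot (2023) reach two hidden layers under general-position and further structural assumptions. Deeper networks are attacked by locating activation boundaries (Rolnick & Kording, 2020; Carlini et al., 2020). Such attacks cannot have a worst-case polynomial guarantee under cryptographic assumptions (Chen et al., 2022). For one hidden layer followed by an unknown linear mixing, Bakshi et al. (2019) and Ge et al. (2019) give polynomial-time algorithms under Gaussian or symmetric inputs and nondegeneracy conditions. Layerwise learning is classical when intermediate values are labeled (Rivest & Sloan, 1988). In our setting these values are multiplied by unknown input-dependent factors and then mixed across layers. Labunets et al. (2025) use losses reported by a fine-tuning interface to construct prompt injections.

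**Tools.** Quadratic descriptions of the ReLU and their semidefinite relaxations appear in the verification of known networks (Raghunathan et al., 2018). Livni et al. (2013) learn the polynomials that vanish on a sample. Representing comparisons by a skew-symmetric bilinear form comes from utility theory (Fishburn, 1982), and fitting a game to observed equilibria from inverse optimization (Bertsimas et al., 2015). The rounding step follows Grötschel et al. (1988) and Frank & Tardos (1987). We combine these ideas to evaluate unknown neurons in unknown coordinates.

## 7 CONCLUSION

Sign descent, gradient descent and natural gradient observe the Jacobian modulo increasingly large groups. For fully connected ReLU networks on live inputs, with very small steps and high-precision outputs, all three reveal enough to learn the network in polynomial time. Function values do not, if one-way functions exist. In this setting the computational boundary lies between the function and its tangent space, although the two have the same parameter symmetries. Appendix A lists what remains open.

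## A LIMITATIONS AND FUTURE WORK

The algorithm uses the ellipsoid method and lattice reduction, and its polynomial bounds have high degree. It is a complexity result, and we report no experiments. Theorem 4.2 needs far more precision than standard floating point provides, and it does not cover noisy outputs or hard labels. The hypothesis is a general program, and its guarantee is relative to $\mathcal D$. The proof uses the gradients of the biases and the rank-one form of each layer's gradient in Equation (2). Weight sharing, as in convolution and attention, destroys that form. Extensions to shared weights, smooth activations and inverse-polynomial noise are open.

## B NOTATION AND STANDING CONVENTIONS

The *size* of a rational object is its total number of bits. An object is *short* if its size is bounded by a polynomial in $n=d+B+\lceil\log_2m\rceil$ that does not depend on the network, the sample or the layer.

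At a regular $B$-bit input, each coordinate of $z_l$, $h_l$ and $\delta_l$ is a sum over paths. In each term, every weight and input coordinate occurs at most once, and $\lambda$ occurs at most $L\le d$ times. These numbers thus have a common denominator and magnitudes bounded by $2^{\mathrm{poly}(d,B)}$, so they are short. The gradients at $p_1,\dots,p_r$ are linearly independent, so $\psi_s$ is short by Cramer's rule. A homogeneous linear system with short coefficients and $\mathrm{poly}(n)$ unknowns has a short solution basis, however many equations it has.

We write $\mathbb S^r$ for the real symmetric $r\times r$ matrices with the Frobenius inner product. An operator $\Omega$ on $\mathbb S^r$ is *skew* if $\langle\Omega X,X'\rangle=-\langle X,\Omega X'\rangle$. Matrix and operator norms are Frobenius norms in Appendix C and spectral norms in Appendix D. We use two published algorithms.

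**Lemma B.1** (Central points). *Let $K\subset\mathbb R^k$ be compact and convex, with a polynomial-time separation oracle. Suppose $K$ lies between two balls about the origin with given rational radii. A deterministic algorithm, polynomial in $k$ and in the sizes of the data, finds a rational $a\in K$ with the following property. For every $v\in K$ and $0<\theta\le(k+2)^{-2}$, there is $v'\in K$ with $a=\theta v+(1-\theta)v'$.*

*Proof.* Theorem 4.6.1 of Grötschel et al. (1988) computes in polynomial time an ellipsoid $a+E\supseteq K$, centered at $a$, with $a+E/(\sqrt k(k+1))\subseteq K$. Since $E=-E$, the point $v'=a+\frac{\theta}{1-\theta}(a-v)$ lies in the smaller ellipsoid. ∎

We call $a$ a *central point* of $K$. Our sets are defined by rational Euclidean norm bounds and linear matrix inequalities. Both kinds of constraint have exact polynomial-time separation oracles.

**Lemma B.2** (Lenstra et al., 1982, Proposition 1.39). *Given $Y\in\mathbb Q^k$ and rational $\tau\in(0,1)$, a deterministic polynomial-time algorithm finds $N\in\mathbb Z^k$ and an integer $q$ with $1\le q\le2^{k^2}\tau^{-k}$ and $\|qY-N\|_\infty\le\tau$.*

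## C PROOFS FOR SECTION 3

Let $e^l_{ij}\in\mathbb Q^r$ list the values of $\partial f/\partial(W_l)_{ij}$ at $p_1,\dots,p_r$. These vectors are short, and the learner does not know them. Equations (2) and (4) give

$$\langle e^l_{ij},\psi_s\rangle=\delta_{l,i}(x_s)\,\bar h_{l-1,j}(x_s). \tag{6}$$

### C.1 A Certificate in the Hidden Coordinates

Fix $1\le l<L$. Abbreviate $z_{sj}=z_{l,j}(x_s)$ and $h_{sj}=\bar h_{l,j}(x_s)$, so that $h_{s0}=1$. Put

$$X_s=\psi_s\psi_s^\top,\qquad\omega_s=\|\delta_{l+1}(x_s)\|^2,\qquad\gamma_{sj}=(1-\lambda)|z_{sj}|.$$

Liveness gives $\omega_s>0$ and $\gamma_{sj}>0$. For $j,k\ge0$, let $C_{jk}$ be the symmetric part of $\sum_ie^{l+1}_{ij}(e^{l+1}_{ik})^\top$. Then $C_{00}\succeq0$, and Equation (6) gives

$$\langle C_{jk},X_s\rangle=\omega_sh_{sj}h_{sk}. \tag{7}$$

For each neuron $j\ge1$ of layer $l$, define

$$
\begin{aligned}
R_{sj}&=C_{jj}-(1+\lambda)z_{sj}C_{0j}+\lambda z_{sj}^2C_{00},\\
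D_{sj}&=C_{0j}-h_{sj}C_{00},\\
P_{sj}&=C_{jj}-2h_{sj}C_{0j}+h_{sj}^2C_{00}.
\end{aligned}
$$

Finally let $A=\sum_{j\ge1}C_{0j}$, and set

$$\Omega^\star X=\langle A,X\rangle C_{00}-\langle C_{00},X\rangle A,\qquad Z_s^\star=\sum_{j\ge1}\frac{\omega_s}{\gamma_{sj}}R_{sj}.$$

The operator $\Omega^\star$ is skew. All these objects are short, and none depends on an encoding.

**Lemma C.1** (The larger root wins). *For all $s$ and $j\ge1$:*

1. *$\langle R_{sj},X_s\rangle=0$.*
2. *$P_{sj}\succeq0$, and $\langle D_{sj},Y\rangle^2\le\langle C_{00},Y\rangle\langle P_{sj},Y\rangle$ for every $Y\succeq0$.*
3. *The matrix $G_s^\star:=\Omega^\star X_s+Z_s^\star$ equals $\sum_{j\ge1}(\omega_s/\gamma_{sj})P_{sj}$.*

*Proof.* *Item 1.* By Equation (7), the inner product is $\omega_s(h_{sj}-z_{sj})(h_{sj}-\lambda z_{sj})=0$.

*Item 2.* Write $a_i=e^{l+1}_{i0}$ and $v_i=e^{l+1}_{ij}-h_{sj}a_i$. Then $P_{sj}=\sum_iv_iv_i^\top$, $C_{00}=\sum_ia_ia_i^\top$ and $\langle D_{sj},Y\rangle=\sum_ia_i^\top Yv_i$. Apply the Cauchy–Schwarz inequality.

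*Item 3.* For $h=\sigma(z)$ we have $2h-(1+\lambda)z=(1-\lambda)|z|$ and $(1+\lambda)zh-h^2=\lambda z^2$. Comparing the coefficients of $C_{jj}$, $C_{0j}$ and $C_{00}$ gives

$$R_{sj}=P_{sj}+\gamma_{sj}D_{sj}.$$

By Equation (7), $\Omega^\star X_s=-\omega_s\sum_{j\ge1}D_{sj}$. Adding $Z_s^\star$ cancels the terms in $D_{sj}$. ∎

### C.2 Proof of Proposition 3.4

*Constants.* Since the objects above are short, there is an integer $H=2^{\mathrm{poly}(n)}$, computable from $n$ alone, such that for all $l,s,j$:

- $H\ge20$ and $H\ge(r^4+2mr^2+2)^2$;
- $\|X_s\|$, $\|\Omega^\star\|$, $\|Z_s^\star\|$ and $\|C_{00}\|$ are at most $H$;
- $\omega_s\ge1/H$ and $\omega_s/\gamma_{sj}\ge1/H$;
- for some integer $1\le a_{sj}\le H$, the matrix $a_{sj}D_{sj}$ has integer entries whose absolute values sum to at most $H$.

Set $\tau=H^{-5}$, $Q=2^{r^4}\tau^{-r^2}$ and $\varepsilon=(2QH^5)^{-2}$. These numbers are short.

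*Step 1: learning the equations.* Let $\mathcal E$ be the space of rational quadratic maps $y\mapsto E(y)\in\mathbb S^r$ that satisfy $\langle E(y_s),X_s\rangle=0$ for every $s$. These conditions are linear in the coefficients of $E$, so the learner can compute a short basis of $\mathcal E$. For any $y$, let $\Pi_y$ be the orthogonal projection of $\mathbb S^r$ onto the span of $\{E(y):E\in\mathcal E\}$. Write $\Pi_s=\Pi_{y_s}$. We claim that

$$\Pi_sX_s=0,\qquad\Pi_sZ_s^\star=Z_s^\star. \tag{8}$$

The first identity is the definition of $\mathcal E$. For the second, let $T$ be the map of Definition 3.3, and put $\mu(y)=(Ty)_0$ and $\zeta_j(y)=(W_lTy)_j$. The quadratic map

$$E_j(y)=\mu(y)^2C_{jj}-(1+\lambda)\mu(y)\zeta_j(y)C_{0j}+\lambda\zeta_j(y)^2C_{00}$$

takes the value $\mu_s^2R_{sj}$ at $y_s$. It belongs to $\mathcal E$ by Lemma C.1(1). Since $\mu_s\ne0$, each $R_{sj}$ lies in the range of $\Pi_s$, and so does $Z_s^\star$.

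*Step 2: learning the game.* Let $K$ be the set of tuples $(\Omega,Z_1,\dots,Z_m)$, with $\Omega$ skew and $Z_s\in\mathbb S^r$, such that for all $s$,

$$\|\Omega\|\le H,\qquad\|Z_s\|\le H,\qquad\Omega X_s+\Pi_sZ_s+\varepsilon I\succeq0.$$

This compact convex set contains the ball of radius $\varepsilon/(2H)$ about the origin. By Equation (8) and Lemma C.1, it also contains $(\Omega^\star,Z_1^\star,\dots,Z_m^\star)$.

The learner computes a central point $(\Omega',Z_1,\dots,Z_m)$. By Lemma B.1 with $\theta=1/H$, this point is a convex combination of the true tuple, with weight $1/H$, and another member of $K$. Therefore

$$\Omega'X_s+\Pi_sZ_s+\varepsilon I\succeq G_s^\star/H.$$

The size of $\Omega'$ may grow with $m$. The learner rounds it to a short skew operator $\Omega$ with $\|\Omega-\Omega'\|\le\varepsilon/H$. Then $\|\Omega\|\le2H$ and

$$G_s:=\Omega X_s+\Pi_sZ_s+2\varepsilon I\ \succeq\ G_s^\star/H\ \succeq\ 0. \tag{9}$$

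*Step 3: the program.* The program $\Phi$ stores only $H$, the basis of $\mathcal E$ and $\Omega$, so it is short. On input $y$, it forms the set $K_y$ of pairs $(X,Z)\in\mathbb S^r\times\mathbb S^r$ with

$$\|X\|,\|Z\|\le H,\qquad X+\varepsilon I\succeq0,\qquad\|\Pi_yX\|\le\varepsilon,\qquad\Omega X+\Pi_yZ+2\varepsilon I\succeq0. \tag{10}$$

For every $y$, this set contains the ball of radius $\varepsilon/(2H)$ about the origin. The program computes a central point $(X,Z)$ and sets $Y=X+\varepsilon I$. It applies Lemma B.2 with tolerance $\tau$ to the $r^2$ entries of $Y$, and outputs the integer matrix $N$. Thus $\|qY-N\|_\infty\le\tau$ for some integer $1\le q\le Q$.

All steps are deterministic and take polynomial time. Since $\|Y\|\le2H$, the entries of $N$ have magnitude at most $2HQ+1$. This bound involves neither $y$ nor $\pi$. We may therefore choose $\pi$ once, for all layers, to bound the sizes of both $N$ and $(1,x)$.

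*Step 4: approximate correctness.* Let $y=y_s$. Equations (8) and (9) show that $(X_s,Z_s)\in K_y$. Every member of $K_y$ satisfies $X+\varepsilon I\succeq0$, so centrality gives $Y\succeq X_s/H$. Hence

$$\langle C_{00},Y\rangle\ge\omega_s/H\ge H^{-2}. \tag{11}$$

Now pair the last inequality of Equation (10) with $X_s\succeq0$. Using $\Pi_sX_s=0$ and skewness,

$$\langle\Omega X_s,X\rangle=-\langle X_s,\Omega X\rangle\le2\varepsilon\operatorname{Tr}X_s\le2\varepsilon H.$$

We also have $\langle\Pi_sZ_s,X\rangle=\langle Z_s,\Pi_sX\rangle\le\varepsilon H$, as well as $\operatorname{Tr}X\le H^2$ and $\operatorname{Tr}G_s\le5H^3$. Together these give

$$\langle G_s,Y\rangle=\langle G_s,X\rangle+\varepsilon\operatorname{Tr}G_s\le\varepsilon(3H+2H^2+5H^3)\le10\varepsilon H^3.$$

Equation (9) and Lemma C.1(3) give $G_s\succeq P_{sj}/H^2$. Since $Y\succeq0$, it follows that $\langle P_{sj},Y\rangle\le10\varepsilon H^5$. Lemma C.1(2) and $\langle C_{00},Y\rangle\le2H^2$ now yield

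$$|\langle D_{sj},Y\rangle|\le\sqrt{20\varepsilon H^7}\le H^4\sqrt\varepsilon. \tag{12}$$

*Step 5: exact correctness.* The number $\langle a_{sj}D_{sj},N\rangle$ is an integer. By Equation (12), its magnitude is at most

$$QH^5\sqrt\varepsilon+H\tau=\tfrac12+H^{-4}<1.$$

It is therefore zero, which says that $\langle C_{0j},N\rangle=h_{sj}\langle C_{00},N\rangle$. By Equation (11),

$$\langle C_{00},N\rangle\ge qH^{-2}-rH\tau\ge H^{-2}-H^{-3}>0.$$

The linear map $N\mapsto(\langle C_{0j},N\rangle)_{j\ge0}$ does not depend on $s$, and it sends $\Phi(y_s)$ to a nonzero multiple of $\bar h_l(x_s)$. The outputs encode layer $l$. ∎

### C.3 Proof of Proposition 3.5

Let $v_s$ concatenate the constant $1$ and the $L$ encoding vectors of $x_s$. Consider the rational polynomials $F(v,\psi)$ of degree at most two in $v$ and at most one in $\psi$ that vanish at every $(v_s,\psi_s)$. The program stores a short basis of this space. On input $v$, it solves the affine equations $F(v,\psi)=0$ for $\psi$. It returns the solution if there is exactly one, and $0$ otherwise.

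At $v=v_s$, the vector $\psi_s$ is a solution. To prove uniqueness, consider the following equations, with $h$ and $z$ evaluated at $x_s$:

$$
\begin{aligned}
\langle e^L_{10},\psi\rangle&=1,\\
\langle e^l_{ij},\psi\rangle&=\bar h_{l-1,j}\,\langle e^l_{i0},\psi\rangle&&(1\le l\le L),\\
z_{l,j}\,\langle e^l_{j0},\psi\rangle&=h_{l,j}\sum_i(W_{l+1})_{ij}\,\langle e^{l+1}_{i0},\psi\rangle&&(1\le l<L).
\end{aligned}
$$

They hold at $\psi_s$ by Equations (2) and (6). Multiply the second by the nonzero scalar of the encoding of layer $l-1$, and the third by the scalars of layers $l-1$ and $l$. The coefficients become polynomials of degree at most two in $v_s$, and these polynomials do not depend on $s$. All three families therefore follow from the stored system.

Let $\psi$ be any solution. Since $z_{l,j}\ne0$, the first and third families give $\langle e^l_{j0},\psi\rangle=\delta_{l,j}(x_s)$ by downward induction on $l$. The second family then gives $\langle e^l_{ij},\psi-\psi_s\rangle=0$ for every parameter. The vectors $e^l_{ij}$ span $\mathbb Q^r$, because the gradients at $p_1,\dots,p_r$ are independent. Hence $\psi=\psi_s$. ∎

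### C.4 Proof of Theorem 3.1

Start from the encoding $(1,x_s)$. Apply Proposition 3.4 for $l=1,\dots,L-1$, and then Proposition 3.5. The composed program satisfies $\hat\psi(x_s)=\psi_s$, so the identity in Equation (3) holds at every sample point. The program and the points $p_k$ together have a description of length at most $\ell=\mathrm{poly}(d,B,\log m)$.

We finish with the counting argument of Blumer et al. (1987). Fix the network. Each description determines the set of inputs at which the identity fails. If this set has probability greater than $\alpha$, the sample avoids it with probability at most $e^{-\alpha m}$. There are fewer than $2^{\ell+1}$ descriptions. Equation (3) therefore fails with probability at most $2^{\ell+1}e^{-\alpha m}$. Since $\ell$ is polylogarithmic in $m$, this is at most $\beta$ for some $m=\mathrm{poly}(d,B,1/\alpha,\log(1/\beta))$. ∎

## D PROOFS FOR SECTION 4

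*Proof of Theorem 4.2.* Let $\Pi=JJ^+$ be the orthogonal projection onto $\mathcal T_S$. We approximate $\Pi$ and then round it.

*Constants.* The matrices $J$, $J^+$ and $\Pi$ are rational, of size $\mathrm{poly}(m,d,B)$. The preactivations on $S$ are nonzero and short. On the unit ball about $\mathbf w$, they are Lipschitz in the weights with constant $2^{\mathrm{poly}(d,B)}$. Hence the activation patterns are constant on a ball of radius $2^{-\mathrm{poly}(d,B)}$, on which each prediction is a polynomial with second derivatives at most $2^{\mathrm{poly}(d,B)}$.

We can thus fix a new integer $H=2^{\mathrm{poly}(m,d,B,b)}$ that bounds $10$, $m$, $d$, $2^b$, $\|J\|$, $\|J^+\|$ and the denominators of the entries of $\Pi$, and that satisfies

$$\|f(S;\mathbf w)-f(S;\mathbf w-\Delta)-J\Delta\|\le H\|\Delta\|^2\qquad\text{for }\|\Delta\|\le1/H. \tag{13}$$

Set $\theta=H^{-8}$ and $\nu=\theta^4/(4H^6)$. Choose a polynomially bounded integer $K\ge d$ with $2^K>(1+4KmH^8/\nu)^m$, and let $\zeta=\nu/(2KmH^7)$.

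*Responses.* For $\|c\|\le1$, Equation (5) gives $\|u\|\le H^3$ and $\langle g,u\rangle\ge\|g\|^2/H^3$. Take $t=\zeta/(2H^7)$. By Equation (13), the difference quotient of the predictions, computed to a fixed polynomial number of bits, is a vector $v$ with

$$\|v-Ju\|\le\zeta,\qquad\|v\|\le2H^4,\qquad\langle c,v\rangle\ge\|J^\top c\|^2/H^3-\zeta. \tag{14}$$

*Item 1: the algorithm.* Start from $M_0=\nu I$. In round $k=0,\dots,K-1$, let $N_k=\nu M_k^{-1}$, so that $0\preceq N_k\preceq I$. Query every column $c$ of $N_k$, and obtain $M_{k+1}$ by adding $vv^\top$ for each response $v$. The responses have fixed precision, so all sizes stay polynomial. Write $N=\nu M_K^{-1}$.

*Progress.* Suppose a column $c$ of $N_k$ has $\|J^\top c\|\ge\theta$. By Equation (14), its response satisfies $\|N_kv\|\ge\langle c,v\rangle\ge\sqrt\nu$. Since $N_k\succeq N_k^2$,

$$v^\top M_k^{-1}v\ge\|N_kv\|^2/\nu\ge1,$$

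and so $\det M_{k+1}\ge2\det M_k$. On the other hand, $\det M_K/\det M_0\le(1+4KmH^8/\nu)^m<2^K$.

In some round $k$, therefore, every column satisfies $\|J^\top c\|<\theta$, and hence $\|\Pi c\|\le H\theta$. This gives $\|\Pi N_k\|\le H^2\theta=H^{-6}$. Since $N^2\preceq N\preceq N_k$,

$$\|N\Pi\|\le\|\Pi N_k\Pi\|^{1/2}\le H^{-3}. \tag{15}$$

*Rounding.* We have $I-N=M_K^{-1}\sum vv^\top$, where the sum runs over all responses. Each response satisfies $\|(I-\Pi)v\|\le\zeta$. Therefore

$$\|(I-N)(I-\Pi)\|\le\nu^{-1}Km\cdot2H^4\zeta=H^{-3}. \tag{16}$$

The identity $I-N-\Pi=(I-N)(I-\Pi)-N\Pi$ shows that $I-N$ is within $2H^{-3}<1/(2H^2)$ of $\Pi$. Each entry of $\Pi$ is the unique rational with denominator at most $H$ that lies this close to the computed entry, and continued fractions find it in polynomial time. The columns of $\Pi$ span $\mathcal T_S$.

*Item 2.* For $t\le\zeta/(2H^7)$, the $d$ difference quotients form a matrix $V=JU+E$, where each column of $E$ has norm at most $\zeta$. Let $N=\nu(\nu I+VV^\top)^{-1}$. Equation (16) holds as before, since $d\le Km$. The singular value decomposition of $V$ gives $\|NV\|\le\sqrt\nu$. From $\Pi=(V-E)U^{-1}J^+$ we obtain

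$$\|N\Pi\|\le(\sqrt\nu+\sqrt d\,\zeta)H^2\le H^{-3}.$$

This is Equation (15), and the same rounding applies. ∎

## E PROOFS FOR SECTION 5

*Proof of Proposition 5.1.* One-way functions yield a pseudorandom family of functions $F:\{0,1\}^k\to\{0,1\}$ with polynomial-size NAND circuits (Goldreich et al., 1986; Håstad et al., 1999). Such a family cannot be learned from queries (Valiant, 1984). Indeed, a learner would predict $F$ at a fresh uniform point with probability at least $0.81$, whereas for a random function this probability is at most $1/2+o(1)$. It suffices to build networks whose observations can be simulated with queries to $F$.

*Gates.* Let $\lambda=0$. Each of the following functions uses one hidden layer:

$$
\begin{aligned}
\mathrm{clip}(z)&=3\sigma(z-\tfrac13)-3\sigma(z-\tfrac23),\\
\mathrm{tent}(z)&=6\big[\sigma(z-\tfrac16)-\sigma(z-\tfrac13)-\sigma(z-\tfrac23)+\sigma(z-\tfrac56)\big],\\
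\mathrm{copy}(z)&=\sigma(z+1)-1.
\end{aligned}
$$

The first two take values in $[0,1]$. At integers they are locally constant and have nonzero preactivations. The function $\mathrm{tent}$ vanishes at integers and equals $1$ on $[\frac13,\frac23]$. The function $\mathrm{copy}$ is the identity, with nonzero preactivation, for $z>-1$.

Apply $\mathrm{clip}$ to each input coordinate. Evaluate each NAND gate as $\mathrm{clip}(2-a-a')$, and carry values between layers with $\mathrm{copy}$. This gives a layered network computing a value $\phi(x)\in[0,1]$. If no coordinate of $x$ lies in $[\frac13,\frac23]$, then $\phi(x)$ is $F$ evaluated at the clipped input.

*Item 1.* Also carry $\chi(x)=\sum_i\mathrm{tent}(x_i)$ and $\mathrm{copy}(x_1)$ through the layers, and output

$$f(x)=\mathrm{clip}\big(\phi(x)-\chi(x)\big)+\max(x_1,-1).$$

If some coordinate lies in $[\frac13,\frac23]$, then $\chi\ge1$ and the first term vanishes. Otherwise one query to $F$ determines it. Every query to $f$ can therefore be simulated. On the cube, all preactivations are nonzero and $\partial f/\partial x_1=1$, so every Boolean input is live. There $f(x)=F(x)+x_1$, and learning $f$ would learn $F$.

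*Item 2.* After $\phi$, add two layers of width one, $a=\sigma(2\phi-1)$ and $a'=\sigma(1-2a)$, and output $f=1-a'$. On the cube, $f=F$ and all preactivations are nonzero. At each Boolean input one of the two new neurons is inactive. The gradient therefore vanishes for the parameters entering $a$ and for all earlier parameters. The remaining partial derivatives depend on $x$ only through $F(x)$. Since $1$ and $f$ are tangent functions, $\mathcal T_S$ is spanned by the all-ones vector and the vector of labels. It can be simulated from the labels alone. ∎
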